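\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\F{{\mathcal F}}
\def\Lp{{\mathcal L}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\xh{\widehat{x}}

\begin{document}
\title{Convergence and Divergence of Least-Squares Discretizations\\ of Ill-Posed Equations Without Natterer's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for the Arnoldi--Tikhonov method pass through the least-squares solution of a discretized equation. They control this solution by Natterer's condition that the operator smooths by finitely many derivatives. We ask what happens without this condition. Let $\|Ax\|$ be equivalent to a Fourier norm of $x$ with a positive, radial, nonincreasing weight $w$. For finite elements on quasi-uniform meshes of a polyhedron, refined by bounded factors, we show that the least-squares solutions converge for all exact data if and only if $w(\xi)/w(2\xi)$ is bounded. For step functions on $n=1,2,\ldots$ equal cells of an interval, and operators such as Gaussian blur or the truncated Laplace transform, we show more: the discrete solutions for exact data grow exponentially along a subsequence unless the true solution is constant on each half of the interval. For the truncated Laplace transform these exceptions do converge. In contrast, the same discretization of Baart's severely ill-posed equation converges for every solution. Consequences for discrete source conditions are given.
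\end{abstract}

\section{Introduction}
Consider the equation
\begin{equation}\label{eq}
Ax=y
\end{equation}
for a bounded injective linear operator $A:\X\to\Y$ between Hilbert spaces. Suppose that it has a solution $\xh$, and that the available data satisfy $\|y-y^\delta\|\le\delta$. Choose a subspace $\X_n\subset\X$ of dimension $n$, with orthogonal projector $P_n$, and let $A_n$ be the restriction of $A$ to $\X_n$. The least-squares solutions in $\X_n$ for exact and for noisy data are
\[
x_n=A_n^\dagger y=\Pi_n\xh,\qquad x_n^\delta=A_n^\dagger y^\delta,\qquad\mbox{where }\Pi_n:=A_n^\dagger A .
\]

Ramlau and Reichel \cite{RR} estimate the error of the Arnoldi--Tikhonov method by comparing the computed solution with $x_n$, and $x_n$ with $\xh$. The first comparison requires a discrete source condition
\begin{equation}\label{source}
x_n=(A_n^*A_n)^\nu v_n,\qquad \sup_n\|v_n\|<\infty ,
\end{equation}
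whose validity is left open in \cite[Remark 4.3]{RR}, apart from one special case. The second uses the theorem of Natterer \cite{Na}, which assumes that
\begin{equation}\label{natt}
\|Ax\|\sim\|x\|_{{\mathcal H}^{-l}}\quad\mbox{for some finite } l>0.
\end{equation}
The last example of \cite{RR}, the equation of Baart \cite{Ba} discretized with box functions, violates \eqref{natt}, and yet the computations succeed. This suggests the question studied here. \emph{Is finite smoothing only a convenience in the proof, or is the Baart equation an exception? If $l=\infty$, for which solutions does $x_n$ converge?} We give three answers.
\begin{enumerate}
\item[(i)] \emph{Finite smoothing is necessary.} Replace the Sobolev weight in \eqref{natt} by any positive nonincreasing weight $w$. For the quasi-uniform finite element spaces of Section \ref{s2}, in any dimension, $x_n\to\xh$ for all $\xh$ if and only if $w(\xi)/w(2\xi)$ is bounded (Theorem \ref{global}). Thus convergence fails for every weight that decays faster than all powers, however slightly. Analyticity of the kernel is not needed.
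\item[(ii)] \emph{Smoothness of the solution does not help.} Take box functions on $n$ equal cells of an interval. For a class of operators that contains Gaussian blur, band limiting, and the truncated Laplace transform, $\limsup\|x_n\|^{1/n}>1$ for every $\xh$ that is not constant on each half of the interval (Theorem \ref{rigid}). For the truncated Laplace transform, the solutions with $x_n\to\xh$ form exactly this two-dimensional space (Proposition \ref{sharp}).
\item[(iii)] \emph{The Baart equation is an exception.} Its discretization with box functions is quasi-optimal for every solution (Theorem \ref{baart}). The adjoint equation, which has the same singular values, falls under (ii).
\end{enumerate}
We also obtain a sufficient condition for \eqref{source} for each $\nu\in[0,1]$, and we find that \eqref{source} fails for all the divergent solutions in (ii).

Seidman \cite{Se} discovered that least-squares solutions may diverge for exact data, and Spies and Temperini \cite{ST} showed that the divergence may be arbitrarily fast. In their examples the operator or the subspaces are constructed for this purpose. Abstract convergence criteria, in terms of $\|\Pi_n\|$, $\|x_n\|$, or angles between subspaces, can be found in \cite{DD,GN} and in the survey and extensions by Kindermann \cite{Ki}. Sufficient conditions for general smoothness scales are given by Math\'e and Sch\"one \cite{MS}, and the sufficiency in (i) follows Natterer's argument. We are not aware of an earlier converse of this kind, or of a description of the convergent solutions for a standard operator and discretization for which some solutions diverge.

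The mechanism is related to the Runge phenomenon. Coppersmith and Rivlin \cite{CR}, Platte, Trefethen, and Kuijlaars \cite{PTK}, and Adcock, Platte, and Shadrin \cite{APS} use polynomials that are small on a grid but large near the boundary; Proposition \ref{corner} adapts this idea. Platte \cite{Pl} treats interpolation by analytic kernels with potential theory. Result (ii) is akin to the growth of the Newton--Cotes weights, see \cite{Tr}, and to the restrictions on the nodes of convergent interpolatory quadrature rules found by Bloom, Lubinsky, and Stahl \cite{BLS}. In (ii), however, the role of the quadrature weight function is played by the derivative of an arbitrary $L_2$ function. The proof borrows from Pad\'e approximation the device of subtracting consecutive approximants.

Section \ref{s2} describes the setting and Section \ref{s3} derives three estimates. Sections \ref{s4}, \ref{s5}, and \ref{s6} prove (i), (ii), and (iii), respectively. Section \ref{s7} concludes.

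\section{The discretized operator equation}\label{s2}
Let $\Omega\subset\R^N$ be the interior of a finite union of nondegenerate simplices, and let $\X=L_2(\Omega)$. Functions are extended by zero. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$ or on the degrees of the polynomials that occur. We need two properties of $\Omega$.
\begin{enumerate}
\item[(G1)] For $t\in\overline\Omega$ and $0<R\le c$, the set $\Omega\cap B(t,R)$ contains a ball of radius $cR$.
\item[(G2)] After an affine change of variables, $0\in\overline\Omega\subset[0,\infty)^N$.
\end{enumerate}
For (G2), place the origin at a vertex of the convex hull of $\Omega$.

Let $\F$ be the unitary Fourier transform, and let $w:[0,\infty)\to(0,\infty)$ be nonincreasing. Define
\[
\|x\|_w=\|w(|\cdot|)\F x\|_{L_2(\R^N)},\qquad \|x\|_{[\xi]}=\|\F x\|_{L_2(B(0,\xi))}.
\]
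In Sections \ref{s3} and \ref{s4} we assume that
\begin{equation}\label{equiv}
c\|x\|_w\le\|Ax\|\le C\|x\|_w,\qquad x\in\X .
\end{equation}

Example 2.1. Convolution with a kernel $k$, as a map $L_2(\Omega)\to L_2(\R^N)$, satisfies \eqref{equiv} if $|\F k(\zeta)|\sim w(|\zeta|)$. The weight $(1+\xi^2)^{-l/2}$ gives \eqref{natt}. The weights $e^{-\xi}$ and $e^{-\xi^2}$ belong to the Poisson and Gauss kernels. $~~\Box$

The spaces $\X_n$ have mesh sizes $h=h(n)\searrow0$, and the ratio of consecutive mesh sizes is at most $M$. We assume that $P_n\to I$ pointwise, and that $\X_n$ has a basis $\{e_j\}$ with the following properties.
\begin{enumerate}
\item[(F1)] $c\sum|a_j|^2\le\|\sum a_je_j\|^2\le C\sum|a_j|^2$ for all coefficients $a_j$.
\item[(F2)] $e_j\ge0$, $\int e_j\ge ch^{N/2}$, and the support of $e_j$ has diameter at most $Ch$. Every ball of radius $Ch$ in $\Omega$ contains one of these supports.
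\item[(F3)] There is $\kappa\ge1$ such that $\|u\|\le C\|u\|_{[\kappa/h]}$ for all $u\in\X_n$.
\end{enumerate}

Example 2.2. On quasi-uniform meshes, these properties hold for box functions, for splines with the B-spline basis, and for Lagrange elements of any fixed degree with the Bernstein--B\'ezier basis. The basis functions are normalized in $L_2$. Property (F3) follows from the inverse estimate $\|u\|_{{\mathcal H}^s(\R^N)}\le Ch^{-s}\|u\|$, $0<s<1/2$. $~~\Box$

We often use the following growth bound. If $p$ is a polynomial of degree at most $m\ge1$ and $B=B(t_0,R)\subset\R^N$, then
\begin{equation}\label{growth}
|p(\zeta)|\le C^m\left(1+|\zeta-t_0|/R\right)^mR^{-N/2}\|p\|_{L_2(B)},\qquad\zeta\in\C^N .
\end{equation}
It is obtained by expanding $p$ in Legendre polynomials on a cube inscribed in $B$.

\section{Estimates for the discretization error}\label{s3}
For integers $m\ge1$ put
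\[
E_m(h)=\sup_{0<\xi\le1/h}(h\xi)^mw(\xi).
\]
If $h\le1$, then there is a point $\xi_*\in[1,1/h]$ with
\begin{equation}\label{peak}
E_m(h)\le\frac{2w(0)}{w(1)}\,(h\xi_*)^mw(\xi_*).
\end{equation}
The first estimate shows that $x-\Pi_nx$ is small at low frequencies. It matters that the constant grows only exponentially in $m$.

\begin{proposition}\label{jackson}
There are $c_0>0$ and $C_0\ge1$ such that the following holds for $1\le m\le c_0/h$ and $\|x\|=1$. Some $u\in\X_n$ satisfies $\|u\|\le C_0^m$ and $\|x-u\|_w\le C_0^mE_m(h)$, and
\begin{equation}\label{low}
\|x-\Pi_nx\|_{[\xi]}\le C_0^mE_m(h)/w(\xi),\qquad\xi>0.
\end{equation}
\end{proposition}

\begin{proof}
We first show that there is a constant $L$ such that, for every ball $B\subset\Omega$ of radius $Lmh$ and every real polynomial $p\ne0$ of degree less than $m$,
\begin{equation}\label{norming}
h^{N/2}\max_B|p|\le C^m\max\{|\langle p,e_j\rangle|:\ {\rm supp}\,e_j\subset B\}.
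\end{equation}
Scale $B$ to the unit ball and let $q=(1-|t|^2)^mp$. Chebyshev's inequality on diameters gives $\max_B|p|\le4^m\max_{|t|\le1/2}|p|$, and hence $\max_B|q|\ge(3/16)^m\max_B|p|$. Therefore $|q|$ attains its maximum at a point $t_0$ with $|t_0|^2\le13/16$. By Bernstein's inequality, $|\nabla q|\le Cm|q(t_0)|$ for $|t|\le0.95$. So on a ball of radius $c/m$ around $t_0$, the polynomial $p$ has constant sign and $|p|\ge|q|\ge|q(t_0)|/2$. In the original scale this ball has radius $cLh$. For large $L$, (F2) gives \eqref{norming}.

In constructing $u$ we may assume that $x$ is real. Cut $\Omega$ into pieces $\Omega_k$ by a grid of cubes of side $mh$, and let $x^{(k)}$ be the restriction of $x$ to $\Omega_k$. If $c_0$ is small, then (G1) provides balls $B_k\subset\Omega$ of radius $Lmh$ such that $B_k\cup\Omega_k$ lies in a ball $B_k'$ of radius $Cmh$. By \eqref{growth} and \eqref{norming},
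\[
|\langle x^{(k)},p\rangle|\le C^m\|x^{(k)}\|\Bigl(\sum_{{\rm supp}\,e_j\subset B_k}|\langle e_j,p\rangle|^2\Bigr)^{1/2},\qquad\deg p<m .
\]
Thus $\langle x^{(k)},p\rangle=\sum_ja_j\langle e_j,p\rangle$ for a coefficient vector of norm at most $C^m\|x^{(k)}\|$. The function $r_k=x^{(k)}-\sum_ja_je_j$ is supported in $B_k'$, is orthogonal to all polynomials of degree less than $m$, and satisfies $\|r_k\|\le C^m\|x^{(k)}\|$. Put $r=\sum_kr_k$ and $u=x-r\in\X_n$. The balls $B_k'$, even when doubled, have bounded overlap. Hence $\|r\|\le C^m$.

Taylor's formula with integral remainder yields measures $\mu_{k,\alpha}$ on $B_k'$, of total variation at most $(Cmh)^m\|r_k\|_{L_1}/\alpha!$, such that $\int r_kf=\sum_{|\alpha|=m}\int\partial^\alpha f\,d\mu_{k,\alpha}$ for smooth $f$. Let $\chi$ be the indicator function of $B(0,h)$, normalized to have integral one. Then $\|\chi\|\le Ch^{-N/2}$, and $|\F\chi|\ge c$ on $B(0,1/h)$. Take $f(t)=e^{-i\zeta\cdot t}$, and use $\|r_k\|_{L_1}\le(Cmh)^{N/2}\|r_k\|$ and $\sum_{|\alpha|=m}1/\alpha!=N^m/m!$. We get
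\begin{align*}
\bigl\||h\zeta|^{-m}\F r\bigr\|_{L_2(B(0,1/h))}&\le Ch^{-m}\sum_{|\alpha|=m}\Bigl\|\sum_k\chi*\mu_{k,\alpha}\Bigr\|\\
&\le m^{N/2}\frac{(Cm)^m}{m!}\Bigl(\sum_k\|r_k\|^2\Bigr)^{1/2}\le C^m .
\end{align*}
Since $w(\xi)\le E_m(h)\max\{1,(h\xi)^{-m}\}$, it follows that $\|r\|_w\le C^mE_m(h)$. Finally, \eqref{equiv} and the least-squares property give
$w(\xi)\|x-\Pi_nx\|_{[\xi]}\le\|x-\Pi_nx\|_w\le C\|r\|_w$.
\end{proof}

The second estimate carries smallness from one frequency ball to a larger one.

\begin{proposition}\label{extra}
Let $m\ge1$, $\xi\ge1$, and $d=\sup_\Omega|t|$. If $r\in\X$ satisfies $\|r\|\le K$ and $\|r\|_{[\xi]}\le K(\xi/m)^m$, then
\[
|\F r(\zeta)|\le KC^m\Bigl(\frac{\xi+|\zeta|}{m}\Bigr)^me^{d|{\rm Im}\,\zeta|},\qquad\zeta\in\C^N .
\]
\end{proposition}

\begin{proof}
Let $p$ be the Taylor polynomial of $\F r$ at $0$ of degree $m-1$. Then $|\F r(\zeta)-p(\zeta)|\le CK(d|\zeta|)^me^{d|{\rm Im}\,\zeta|}/m!$. Hence $\xi^{-N/2}\|p\|_{L_2(B(0,\xi))}\le KC^m(\xi/m)^m$. Now apply \eqref{growth} to $p$.
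\end{proof}

The third estimate shows that very high accuracy on a fixed fraction of the frequencies resolved by the mesh forces instability. This is where the boundary enters.

\begin{proposition}\label{corner}
For each $\eta>0$ there is $c_\eta>0$ with the following property. If $1\le m\le c_0/h$ and
\[
\|x-\Pi_nx\|_{[\eta/h]}\le e^{-m}(1+\|\Pi_n\|)\|x\|\qquad\mbox{for all }x\in\X,
\]
then $\|\Pi_n\|\ge c_\eta e^{c_\eta m}$.
\end{proposition}

\begin{proof}
Make the change of variables in (G2), dilate by $1/h$, and rescale functions so that their norms are preserved. The mesh size is now one, (G1) holds for radii up to $c/h$, and the frequency ball in the hypothesis becomes a set containing a fixed cube $Q$ centered at the origin.

Let $0<\beta\le1$, and let $k$ be an integer with $1/\beta\le k\le m$. Write $|t|_1=t_1+\cdots+t_N$ and $S=\{t\in\Omega:|t|_1<\beta k\}$. The supports of the $e_j$ that meet $S$ lie in a ball of radius $C\beta k$. Apply the Bessel inequality implied by (F1) to the indicator function of this ball. By (F2), at most $C(\beta k)^N$ supports meet $S$. Fix $\beta$ so small that this number is less than $k^N/N!$, and that (G1) applies to radii up to $\beta c_0/h$. For any $\lambda\ge2$, a dimension count gives a real polynomial $q$ of degree at most $k$ such that
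\[
f(t)=e^{-\lambda|t|_1}q(t),\qquad t\in\Omega,
\]
has norm one and is orthogonal to every $e_j$ whose support meets $S$.

The set $\{t\in\Omega:|t|_1\le\beta k/2\}$ contains a ball of radius $c\beta k$. On this ball the $L_2$ norm of $q$ is at most $e^{\lambda\beta k/2}$. By \eqref{growth},
\begin{equation}\label{qbd}
|q(\zeta)|\le C^k\bigl(1+|\zeta|/(\beta k)\bigr)^ke^{\lambda\beta k/2},
\end{equation}
with $C$ independent of $\lambda$. Outside $S$ we have $k\le|t|_1/\beta$, and therefore $|f(t)|\le\exp((C/\beta-\lambda/2)|t|_1)$. Fix $\lambda$ so large that this is at most $e^{-2|t|_1/\beta}$. Then $\|f\|_{L_2(\Omega\setminus S)}\le e^{-k}$. Each product $\langle f,e_j\rangle$ either vanishes or involves only values of $f$ outside $S$. So (F1) gives
\begin{equation}\label{Pf}
\|P_nf\|\le Ce^{-k}.
\end{equation}

Let $r=f-\Pi_nf$, $K=1+\|\Pi_n\|$, and $\Psi(s)=\int r(t)e^{-s\cdot t}dt$. The function $\Psi$ is entire, and it is bounded on the product of the closed right half-planes. Hence
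\[
\log|\Psi(s)|\le\int_{\R^N}\log|\Psi(i\zeta)|\,{\mathcal P}_s(\zeta)\,d\zeta ,
\]
where ${\mathcal P}_s$ is the product Poisson kernel. For $s$ in the polydisc $|s_j-\lambda|\le1$, these kernels are uniformly bounded, and they give mass at least some $\vartheta>0$ both to $Q$ and to its complement. The $L_2$ norm of $\Psi(i\,\cdot)$ is at most $CKe^{-m}$ on $Q$ and at most $CK$ on the complement. Jensen's inequality on each of the two sets yields $|\Psi|\le CKe^{-\vartheta m}$ on the polydisc.

Write $q=\sum q_\alpha t^\alpha$. Cauchy's estimate on the polydisc of radius $k$ and \eqref{qbd} give $\alpha!\,|q_\alpha|\le k^{|\alpha|}|q_\alpha|\le C^k$. Cauchy's estimate for $\Psi$ then shows that
\[
|\langle r,f\rangle|=\Bigl|\sum_\alpha q_\alpha(-\partial)^\alpha\Psi(\lambda,\ldots,\lambda)\Bigr|\le C_1^kKe^{-\vartheta m}
\]
with a constant $C_1\ge1$. Together with \eqref{Pf},
\[
1=\langle r,f\rangle+\langle\Pi_nf,P_nf\rangle\le K\bigl(C_1^ke^{-\vartheta m}+Ce^{-k}\bigr).
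\]
For large $m$ we choose $k=\lfloor\vartheta m/(1+\log C_1)\rfloor$ and obtain $K\ge ce^k$. For the remaining $m$ it suffices that $\|\Pi_n\|\ge1$.
\end{proof}

\section{Convergence for all solutions}\label{s4}
We can now determine the weights for which Natterer's conclusion holds. No regularity of $w$ other than monotonicity is assumed.

\begin{theorem}\label{global}
Under the assumptions of Section \ref{s2}, the following are equivalent:
\begin{enumerate}
\item[{\rm(a)}] $x_n\to\xh$ for every $\xh\in\X$;
\item[{\rm(b)}] $\sup_n\|\Pi_n\|<\infty$;
\item[{\rm(c)}] $\sup_{\xi>0}w(\xi)/w(2\xi)<\infty$.
\end{enumerate}
If they hold, then $\|Ax\|\ge c\|x\|_{{\mathcal H}^{-l}(\R^N)}$ for some finite $l$, and
\begin{equation}\label{rate}
\|A_n^\dagger\|\le\frac{C}{w(1/h)},\qquad\|\xh-x_n^\delta\|\le C\Bigl(\|(I-P_n)\xh\|+\frac{\delta}{w(1/h)}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
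The equivalence of (a) and (b) is well known. It follows from the uniform boundedness principle and $I-\Pi_n=(I-\Pi_n)(I-P_n)$.

Assume (c), and fix an integer $m\ge1$ with $w(\xi)\le2^mw(2\xi)$ for all $\xi$. Then $w(\xi)\ge c(1+\xi)^{-m}$ and $E_m(h)\le2^mw(1/h)$. By (F3), $\|A_n^\dagger\|\le C/w(\kappa/h)\le C/w(1/h)$. For small $h$, $\|x\|=1$, and $u$ from Proposition \ref{jackson}, we obtain
\[
\|\Pi_nx\|\le\|u\|+\|A_n^\dagger\|\,\|A(x-u)\|\le C .
\]
This proves (b) and the final assertions.

We prove that (b) implies (c) in two steps. The first excludes very steep drops of $w$. Let $h$ be small, let $m=\lfloor c_0/h\rfloor$, and choose $\xi_*$ by \eqref{peak}. For $\|x\|=1$ and $r=x-\Pi_nx$, estimate \eqref{low} gives $\|r\|_{[\xi_*]}\le C^m(\xi_*/m)^m$. If $0<\eta\le1$ and $\xi_*\le\eta/h$, then Proposition \ref{extra} yields
\[
\|r\|_{[\eta/h]}\le(C_2\eta)^m(1+\|\Pi_n\|),
\]
where $C_2\ge1$ does not depend on $\eta$. Put $\eta=1/(eC_2)$. By Proposition \ref{corner},
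\begin{equation}\label{steep}
\xi_*\le\eta/h\quad\Longrightarrow\quad\|\Pi_n\|\ge ce^{c/h}.
\end{equation}
Under (b) we therefore have $\xi_*>\eta/h$ for all small $h$. Let $\Lambda=e^2C_0$ and $D(\xi)=w(\xi)/w(\Lambda\xi)$. Given a large $\xi$, choose $n$ with $\Lambda\xi\le\eta/h\le M\Lambda\xi$. Then
\[
w(\Lambda\xi)\ge w(\xi_*)\ge cE_m(h)\ge c(h\xi)^mw(\xi).
\]
Since $h\xi\ge c$ and $m\le C\xi$, we conclude that
\begin{equation}\label{Dexp}
D(\xi)\le e^{C\xi}\qquad\mbox{for large }\xi .
\end{equation}

In the second step, suppose that (c) fails. Then $D$ is unbounded, but it is bounded on bounded sets. So there is a sequence of points $\xi_0\to\infty$ along which $D(\xi_0)\to\infty$ and $D(\xi)\le2D(\xi_0)$ for $\xi\le\xi_0$. For each of them define the integer $m$ by $\Lambda^{m-1}<2D(\xi_0)\le\Lambda^m$. Then $m\to\infty$, and $m\le C_3\xi_0$ by \eqref{Dexp}. Put $L=\max\{\Lambda^2,C_3/c_0\}$ and choose $n$ with $L\xi_0\le1/h\le ML\xi_0$. In particular, $m\le c_0/h$.

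Iterating the inequality $w(\xi)\le\Lambda^mw(\Lambda\xi)$, which holds for $\xi\le\xi_0$, we find
\[
w(\xi)\le(\Lambda\xi_0/\xi)^mw(\xi_0)\qquad\mbox{for }0<\xi\le\Lambda\xi_0 .
\]
For these $\xi$ we get $(h\xi)^mw(\xi)\le\Lambda^{-m}w(\xi_0)$. For $\xi\ge\Lambda\xi_0$ we have $w(\xi)\le w(\xi_0)/D(\xi_0)\le2\Lambda^{1-m}w(\xi_0)$. Hence $E_m(h)\le2\Lambda^{1-m}w(\xi_0)$, and \eqref{low} gives
\[
\|x-\Pi_nx\|_{[\xi_0]}\le2\Lambda e^{-2m}\|x\|\le e^{-m}\|x\|
\]
for large $m$. Since $\xi_0\ge1/(MLh)$, Proposition \ref{corner} shows that $\|\Pi_n\|\ge ce^{cm}$. This contradicts (b).
\end{proof}

The same estimates give the size of the instability.

\begin{corollary}
Let $w(\xi)=\exp(-a\xi^\gamma)$ with $a,\gamma>0$, and let $h$ be small. If $\gamma\le1$, then $ch^{-\gamma}\le\log\|\Pi_n\|\le Ch^{-\gamma}$. If $\gamma>1$, then $\log\|\Pi_n\|\ge c/h$.
\end{corollary}

\begin{proof}
The upper bound follows from $\|\Pi_n\|\le C/w(\kappa/h)$. The function $\xi^mw(\xi)$ is maximal at $\xi_*=(m/(a\gamma))^{1/\gamma}$, so \eqref{low} gives $\|x-\Pi_nx\|_{[\xi_*]}\le(C_0h\xi_*)^m\|x\|$. If $\gamma\le1$, take $m=\lfloor\varepsilon h^{-\gamma}\rfloor$ with a fixed $\varepsilon$ so small that $m\le c_0/h$ and $C_0h\xi_*\le1/e$. As $h\xi_*$ has a positive limit, Proposition \ref{corner} applies. If $\gamma>1$, take $m=\lfloor c_0/h\rfloor$. Then $h\xi_*\to0$, and \eqref{steep} applies.
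\end{proof}

Once $\|\Pi_n\|$ is controlled, so are the source elements in \eqref{source}.

\begin{proposition}\label{src}
Let $\xh=(A^*A)^\nu v$ with $0\le\nu\le1$, and put $v_n=(A_n^*A_n)^{-\nu}x_n$. Then
\[
\|v_n\|\le\|\Pi_n\|^\nu\|v\|+\|\Pi_n\|\,\|A_n^\dagger\|^{2\nu}\|(I-P_n)\xh\| .
\]
In particular, \eqref{source} holds if $w$ satisfies {\rm(c)} and $\|(I-P_n)\xh\|=O(w(1/h)^{2\nu})$.
\end{proposition}

\begin{proof}
Put $T=A^*A$ and $T_n=A_n^*A_n$, so that $\Pi_n=T_n^{-1}P_nT$. The operator $T_n^{-z}P_nT^z$ has norm one for ${\rm Re}\,z=0$ and norm $\|\Pi_n\|$ for ${\rm Re}\,z=1$. The three lines theorem gives $\|T_n^{-\nu}P_nT^\nu\|\le\|\Pi_n\|^\nu$. Now apply $T_n^{-\nu}$ to $x_n=P_nT^\nu v+\Pi_n(I-P_n)\xh$, and use \eqref{rate} for the last assertion.
\end{proof}

Under \eqref{natt}, the approximation requirement is met if $\xh\in{\mathcal H}^{2l\nu}(\Omega)$ and the elements have approximation order at least $2l\nu$. In comparison, \cite[Proposition 4.5]{RR} treats $\nu=1/2$ for self-adjoint $A$ and the discretization $P_nAP_n$.

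\section{Divergence for individual solutions}\label{s5}
When (c) fails, Theorem \ref{global} does not identify the solutions that diverge, and one might hope that they are all rough. We show that this is not so.

In this section $\Omega=(-1,1)$. For every $n\ge1$, the space $\X_n$ consists of the step functions with nodes $t_{n,j}=-1+2j/n$, $0\le j\le n$. Constants may depend on $\xh$. Write $\Lp x(s)=\int_{-1}^1e^{st}x(t)\,dt$. We assume one of two conditions.
\begin{enumerate}
\item[(S)] The equivalence \eqref{equiv} holds, and $\xi^{-1}\log\bigl(w(\xi)/w(2\xi)\bigr)\to\infty$ as $\xi\to\infty$. In this case we put $g=1$.
\item[(E)] There are a compact line segment $J\subset\C$ of positive length and an entire function $g$ without zeros, positive on $[-1,1]$, such that
\[
c\|\Lp(gx)\|_{L_2(J)}\le\|Ax\|\le C\max_J|\Lp(gx)|,\qquad x\in\X .
\]
\end{enumerate}

Example 5.1. Gaussian blur observed on the whole line satisfies (S). Gaussian blur observed on a bounded interval satisfies (E), because $e^{-(s-t)^2/2}=e^{-s^2/2}e^{st}e^{-t^2/2}$. The truncated Laplace transform and the band-limiting operator satisfy (E) with $g=1$ and with $J$ real and imaginary, respectively. $~~\Box$

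We need a version of Proposition \ref{jackson} in which all $n$ degrees of freedom are used to match moments.

\begin{proposition}\label{moments}
There is $u_n\in\X_n$ with $\|u_n\|\le C^n$ such that $g(\xh-u_n)$ is orthogonal to all polynomials of degree less than $n$.
\end{proposition}

\begin{proof}
By the duality argument in the proof of Proposition \ref{jackson}, it suffices to find, for each real $p\ne0$ of degree less than $n$, a cell $I$ with $\max_{[-1,1]}|p|\le C^n|\int_Igp|$. Call a cell free if $p$ has no zero in its interior. There are $k\ge1$ free cells. Write $p=p_1p_2$, where $p_1$ is monic of degree $n-k$ with one zero in each of the other cells. Then $\deg p_2<k$.

The product of the distances from the midpoint of a cell to $j$ points in distinct other cells is at least $j!/(2n)^j\ge(2e)^{-n}$. Hence $|p_2|\le(2e)^n|p|$ at the midpoints of the free cells, and the Lagrange polynomials for these midpoints are bounded by $(4e)^n$ on $[-1,1]$. As $|p_1|\le2^n$, we get $\max|p|\le C^n|p(\tau)|$ for the midpoint $\tau$ of some free cell $I$. On $I$ the sign of $gp$ is constant, and Markov's inequality gives $\int_I|p|\ge cn^{-3}|p(\tau)|$.
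\end{proof}

We encode the error $r_n=\xh-x_n$ in the analytic function
\[
F_n(z)=\int_{-1}^1\frac{r_n(t)}{(z-t)^2}\,dt,\qquad z\notin[-1,1].
\]

\begin{proposition}\label{far}
Assume {\rm(S)} or {\rm(E)}, and let $\|x_n\|\le C^n$. Then there is a constant $C_4$ such that, for every $R\ge4$, the bound $\max_{|z|=R}|F_n(z)|\le(C_4/R)^n$ holds for all $n\ge n_0(R)$.
\end{proposition}

\begin{proof}
We claim that there are numbers $\xi_n\ge1$ with $\xi_n=o(n)$ and
\begin{equation}\label{Lbd}
|\Lp(gr_n)(s)|\le C^n\Bigl(\frac{\xi_n+|s|}{n}\Bigr)^ne^{|s|},\qquad s\in\C .
\end{equation}
Proposition \ref{moments} and Taylor's formula give $|\Lp(g(\xh-u_n))(s)|\le C^n(|s|/n)^ne^{|{\rm Re}\,s|}$. Moreover, $\|Ar_n\|\le\|A(\xh-u_n)\|$.

In case (S) it follows that $\|r_n\|_w\le C^nE_n(1/n)$. Let $\xi_n$ be the point in \eqref{peak} for $m=n$ and $h=1/n$. Then $\|r_n\|_{[\xi_n]}\le C^n(\xi_n/n)^n$, and Proposition \ref{extra} gives \eqref{Lbd}. Comparing \eqref{peak} with $E_n(1/n)\ge(\xi_n/(2n))^nw(\xi_n/2)$, we see that $w(\xi_n/2)/w(\xi_n)\le C2^n$. By (S), this implies $\xi_n=o(n)$. In case (E) we have $\|\Lp(gr_n)\|_{L_2(J)}\le C^nn^{-n}$. The proof of Proposition \ref{extra}, with \eqref{growth} applied on the segment $J$, gives \eqref{Lbd} with $\xi_n=1$.

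Let $\zeta=(R/2)e^{i\phi}$. By \eqref{Lbd} and $R/2-1\ge R/4$,
\[
\Bigl|\int_{-1}^1\frac{g(t)r_n(t)}{\zeta-t}\,dt\Bigr|=\Bigl|\int_0^\infty e^{-R\tau/2}\Lp(gr_n)(\tau e^{-i\phi})\,d\tau\Bigr|\le C^ne^{R\xi_n/4}\frac{n!}{n^n}\Bigl(\frac4R\Bigr)^{n+1}.
\]
For $|z|=R$, we obtain $F_n(z)$ by multiplying the first integral by $1/(2\pi i\,g(\zeta)(z-\zeta)^2)$ and integrating over $|\zeta|=R/2$. This costs a factor independent of $n$. Since $\xi_n=o(n)$, the assertion follows.
\end{proof}

\begin{theorem}\label{rigid}
Assume {\rm(S)} or {\rm(E)}, and let $\xh\in L_2(-1,1)$. Then
\[
\limsup_{n\to\infty}\|x_n\|^{1/n}>1,
\]
unless $\xh$ is almost everywhere constant on each of the intervals $(-1,0)$ and $(0,1)$.
\end{theorem}

\begin{proof}
Suppose that $\|x_n\|\le e^{o(n)}$ and that $\xh$ is not constant. Let $a\in[-1,1]$ be maximal and $b\in[-1,1]$ be minimal such that $\xh$ is constant on $(-1,a)$ and on $(b,1)$. Then $a\le b$, and we have to show that $a=b=0$. We will use only the bound on $\|x_n\|$ and the conclusion of Proposition \ref{far}. Both are invariant under the reflection $t\mapsto-t$, so we may assume that $b\ge|a|$.

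\emph{Step 1: The node polynomial.} Put
\[
\omega_n(z)=\prod_{j=0}^n(z-t_{n,j}),\qquad U(z)=\frac12\int_{-1}^1\log|z-t|\,dt ,
\]
and let $d_n(z)$ be the distance from $z$ to the nearest node. Explicit integration shows that $U$ is even and strictly increasing on $[0,1]$, and that its modulus of continuity on $\C$ is $O(\rho\log(1/\rho))$ as $\rho\to0$. The function $t\mapsto\log|z-t|$ is monotone on either side of ${\rm Re}\,z$. Comparing sums with integrals therefore gives, locally uniformly in $z\in\C$ and uniformly in $j$,
\begin{equation}\label{omega}
|\omega_n(z)|=d_n(z)e^{nU(z)+o(n)},\qquad|\omega_n'(t_{n,j})|=e^{nU(t_{n,j})+o(n)}.
\end{equation}
Let $\Delta_{n,j}$ be the jump at $t_{n,j}$ of $x_n$, extended by zero. Then $\max_j|\Delta_{n,j}|\le e^{o(n)}$ and
\begin{equation}\label{Fn}
F_n(z)=F(z)+\sum_{j=0}^n\frac{\Delta_{n,j}}{z-t_{n,j}},\qquad F(z)=\int_{-1}^1\frac{\xh(t)}{(z-t)^2}\,dt .
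\end{equation}
The function $F$ continues to $\C\setminus[a,b]$ with at most simple poles at $\pm1$. Hence $G_n=\omega_nF_n$ is holomorphic in $\C\setminus[a,b]$. By \eqref{omega} and Proposition \ref{far},
\begin{equation}\label{Gn}
|G_n(z)|\le e^{nU(z)+o(n)},\qquad\max_{|z|=R}|G_n(z)|\le(2C_4)^n .
\end{equation}
The first bound is locally uniform in $\C\setminus[a,b]$. The second holds for each $R\ge4$ and all large $n$, and its right-hand side does not depend on $R$.

\emph{Step 2: If $a<b$, then the jumps near $b$ are exponentially small.} Let $\Gamma$ be the Green function of $\C\setminus[a,b]$ with pole at infinity. Let $H$ be the bounded harmonic function in this domain with boundary values $U$. Fix $\varepsilon>0$. By \eqref{Gn}, the inequality
\[
n^{-1}\log|G_n|\le H+\varepsilon+\varepsilon\Gamma
\]
holds for large $n$ on any sufficiently thin ellipse around $[a,b]$ and on any sufficiently large circle. By the maximum principle it holds between them. Thus $n^{-1}\log|G_n|\le H+o(1)$ locally uniformly in $\C\setminus[a,b]$.

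On $[a,b]$ we have $U\le U(b)$, and $U$ is not constant. So $U(b)-H$ is a positive harmonic function, also at infinity. Map the domain conformally onto the unit disc. Harnack's inequality gives $U(b)-H\ge c(1-e^{-\Gamma})$. For small $\rho$ we have $\Gamma\ge c\sqrt\rho$ on the right half of the circle $|z-b|=\rho$. On this half circle, therefore,
\begin{equation}\label{gain}
n^{-1}\log|G_n|\le U(b)-c\sqrt\rho+o(1),
\end{equation}
with $c$ independent of $\rho$.

Now compare two consecutive meshes. By \eqref{Fn}, the function
\[
S_n=\omega_{n+1}G_n-\omega_nG_{n+1}=\omega_n\omega_{n+1}(F_n-F_{n+1})
\]
is a polynomial, because $F$ cancels. By \eqref{omega}, $|S_n|\le e^{2nU+o(n)}$ locally uniformly in all of $\C$. We use this bound on the left half of the circle and \eqref{gain} on the right half. The Poisson inequality gives
\[
n^{-1}\log|S_n(z)|\le2U(b)+C\rho\log(1/\rho)-c\sqrt\rho+o(1),\qquad|z-b|\le\rho/2 .
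\]
Let $I=(b-\rho/2,b+\rho/2)\cap(-1,1)$ and $t_{n,j}\in I$. Since $n$ and $n+1$ are coprime, $d_{n+1}(t_{n,j})\ge2/(n(n+1))$. Also $S_n(t_{n,j})=\Delta_{n,j}\,\omega_n'(t_{n,j})\,\omega_{n+1}(t_{n,j})$. Hence \eqref{omega} yields
\[
n^{-1}\log|\Delta_{n,j}|\le C\rho\log(1/\rho)-c\sqrt\rho+o(1).
\]
We fix $\rho$ so small that $C\rho\log(1/\rho)<c\sqrt\rho$. Then the jumps of $x_n$ in $I$ are uniformly exponentially small.

\emph{Step 3: The case $a<b$ is impossible.} Let $\Phi\in C_c^\infty(I)$, and define the entire functions
\[
\Phi_n(z)=\sqrt{\varepsilon n/\pi}\int\Phi(t)e^{-\varepsilon n(z-t)^2}dt .
\]
Take $R=\max\{4,2C_4\}$ and $0<\varepsilon<R^{-2}\log2$. On $|z|=R$ we have $|\Phi_n|\le Ce^{\varepsilon nR^2}$. Proposition \ref{far} gives
\[
\int_{-1}^1r_n\Phi_n'\,dt=\frac1{2\pi i}\oint_{|z|=R}F_n\Phi_n\,dz\to0 .
\]
Moreover, $\int_{-1}^1x_n\Phi_n'\,dt=-\sum_j\Delta_{n,j}\Phi_n(t_{n,j})\to0$. Indeed, for nodes in $I$ the first factor is exponentially small and the second is bounded. For the other nodes the first factor is at most $e^{o(n)}$ and the second is exponentially small. Since $\Phi_n'\to\Phi'$ uniformly on $\R$, we get $\int\xh\,\Phi'\,dt=0$. So $\xh$ is constant on $I$, and hence on $(b-\rho/2,1)$. This contradicts the definition of $b$.

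\emph{Step 4: A single jump must lie at the origin.} We now know that $a=b\in[0,1)$, so $\xh$ is a step function with one jump $\Delta\ne0$ at $b$. Suppose that $b>0$. The function $(z-b)G_n(z)$ is a polynomial with value $-\Delta\,\omega_n(b)$ at $b$. Apply Hadamard's three circles theorem to it with radii $\varepsilon<b<R$, and use \eqref{Gn}. Letting first $n\to\infty$, then $R\to\infty$, and then $\varepsilon\to0$, we obtain
\[
\limsup_{n\to\infty}n^{-1}\log|\omega_n(b)|\le U(0).
\]
But $d_n(b)+d_{n+1}(b)\ge2/(n(n+1))$ for large $n$. By \eqref{omega}, the upper limit equals $U(b)>U(0)$. This contradiction shows that $b=0$.
\end{proof}

To see that the exception cannot be removed, we recall two facts; see \cite{KS}. A real continuous function on an interval that is orthogonal, with a positive weight, to an $n$-dimensional Chebyshev space has at least $n$ distinct zeros. Furthermore, $\det[e^{s_i\tau_j}]>0$ if both sequences of real points are strictly increasing. By integrating this determinant over cells, we see that $\Lp\X_n$ is a Chebyshev space on every real interval.

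\begin{proposition}\label{sharp}
Let $A=\Lp$, and let $\Y$ be the $L_2$ space on a compact real interval $J$ with an integrable weight that is bounded below by a positive constant. Then $x_n\to\xh$ if and only if $\xh$ is constant on each of $(-1,0)$ and $(0,1)$. In that case $\|\xh-x_n\|=O(n^{-1/2})$.
\end{proposition}

\begin{proof}
Condition (E) holds, so Theorem \ref{rigid} gives the necessity. For the sufficiency it is enough to consider the indicator function $\xh$ of $(0,1)$ and odd $n$, since $\xh\in\X_n$ for even $n$. With $z=e^{2s/n}$ and $|{\rm Im}\,s|<\pi n/2$, we have
\[
se^s\Lp r_n(s)=p(z)-z^{n/2}
\]
for a polynomial $p$ of degree at most $n$. The residual $\Lp r_n$ is orthogonal to $\Lp\X_n$ and so has $n$ zeros in $J$. Thus $p$ interpolates $z^{n/2}$ at $z_0=1$ and at $n$ positive points $z_j=1+O(1/n)$, counted with multiplicity. In Hermite's remainder formula we deform the contour onto the negative real axis. This gives, for $z=e^{i\phi}$ and $|\phi|<\pi$,
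\[
|p(z)-z^{n/2}|\le\frac{\prod_{j=0}^n|z-z_j|}{\pi}\int_0^\infty\frac{\tau^{n/2}\,d\tau}{|\tau+z|\prod_{j=0}^n(\tau+z_j)}\le C|\phi|\int_0^\infty\frac{d\tau}{\sqrt\tau\,|\tau+e^{i\phi}|}.
\]
Here we used $\tau+z_j\ge2\sqrt{\tau z_j}$ and $\prod_j|z-z_j|\le C2^n|\phi|$. The last integral has only logarithmic singularities at $\phi=\pm\pi$, so it is square integrable. With $s=in\phi/2$ we obtain $\|r_n\|_{[\pi n/2]}=O(n^{-1/2})$. Parseval's identity shows that $\|u\|\le(\pi/2)\|u\|_{[\pi n/2]}$ for $u\in\X_n$. Apply this to $u=P_n\xh-x_n$, and use $\|(I-P_n)\xh\|=O(n^{-1/2})$.
\end{proof}

\begin{remark}
Condition \eqref{source} implies that $\|x_n\|$ is bounded. Under {\rm(S)} or {\rm(E)} it therefore fails, for all $\nu\ge0$, for every nonconstant continuous solution, for instance $\xh(t)=t$. This does not mean that the Tikhonov-regularized solutions diverge. It means that their error cannot be estimated by way of $x_n$. Tests in which the data are generated by applying $A_n$ to a discretized solution do not reveal the effect.
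\end{remark}

\section{The Baart equation}\label{s6}
Let $J$ be a compact real interval of positive length, let $g$ now be any positive continuous function on $[0,\pi]$, and define $A:L_2(0,\pi)\to L_2(J)$ by
\begin{equation}\label{baartop}
(Ax)(s)=\int_0^\pi e^{s\cos t}g(t)x(t)\,dt .
\end{equation}
The Baart operator is the case $g=1$, $J=[0,\pi/2]$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, and let $\X_n$ consist of the step functions on $n$ equal cells of $(0,\pi)$. In the variable $\cos t$ this is a Chebyshev mesh, which is the reason for the following result.

\begin{proposition}\label{colloc}
There are constants $C$ and $n_0$ such that, for $n\ge n_0$, $x\in L_2(0,\pi)$, and $u\in\X_n$, we have $\|u\|\le C\|x\|$ whenever $A(x-u)$ has $n$ distinct zeros in $J$.
\end{proposition}

\begin{proof}
Let $s_1,\ldots,s_n$ be the zeros and $\bar s$ their mean. We show first that the span $V$ of the functions $e^{(s_j-\bar s)\tau}$ is close to the space of polynomials of degree less than $n$. Write
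\[
\prod_{j=1}^n\bigl(1-(s_j-\bar s)\zeta\bigr)=\sum_{k=0}^nb_k\zeta^k,\qquad b_0=1,\quad b_1=0 .
\]
Since $|1+z|\le\exp({\rm Re}\,z+|z|^2/2)$, the product is bounded on $|\zeta|=n^{-1/2}$ by a constant that depends only on $J$. Hence $|b_k|\le Cn^{k/2}$.

Give functions $f$ on $(-1,1)$ the norm of $f(\cos t)$ in $L_2(0,\pi)$. Let $R_j$ be the orthogonal projector onto the complement of the polynomials of degree less than $j$, and let ${\mathcal I}f(\tau)=\int_0^\tau f$. The derivative of $({\mathcal I}f)(\cos t)$ is $-f(\cos t)\sin t$, so the cosine expansion gives $\|R_j{\mathcal I}\|\le1/j$. Also $R_j{\mathcal I}=R_j{\mathcal I}R_{j-1}$. Therefore $\|R_n{\mathcal I}^k\|\le(n-k)!/n!\le(e/n)^k$ for $k\le n$, and
\[
Z=\sum_{k=2}^nb_kR_n{\mathcal I}^k\qquad\mbox{satisfies}\qquad\|Z\|\le C\sum_{k=2}^n(e/\sqrt n)^k=O(1/n).
\]
For large $n$ and a polynomial $p$ of degree less than $n$, put $f=(I+Z)^{-1}p$. Then $\|f-p\|\le C\|p\|/n$ and $R_nf+Zf=0$. The latter equation says that $\sum_{k=0}^nb_k{\mathcal I}^kf$ is a polynomial of degree less than $n$. So $f$ is smooth, and $n$ differentiations give $\prod_j(d/d\tau-s_j+\bar s)f=0$. Thus $f\in V$.

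Let $\widetilde g(t)=g(t)e^{\bar s\cos t}$, and let $W_n$ be the orthogonal projector in $L_2(0,\pi)$ onto the span of $\cos kt$, $0\le k<n$. By hypothesis, $\widetilde g(x-u)$ is orthogonal to $f(\cos t)$ for all $f\in V$. It follows that
\begin{equation}\label{Wn}
\|W_n(\widetilde g(x-u))\|\le C\|x-u\|/n .
\end{equation}
The mean of $\cos kt$ over a cell equals its value at the midpoint times $\sin\theta/\theta$, where $\theta=k\pi/(2n)$. This factor is at least $2/\pi$ for $k<n$. The orthogonality of the discrete cosine transform now gives $\|W_nv\|\ge(2/\pi)\|v\|$ for all $v\in\X_n$. The functions $\widetilde g$, $\bar s\in J$, are equicontinuous and uniformly bounded above and below. Hence $\|(I-P_n)(\widetilde gu)\|\le o(1)\|u\|$, and so $\|W_n(\widetilde gu)\|\ge c\|u\|$ for large $n$. With \eqref{Wn} we obtain $c\|u\|\le C\|x\|+C\|u\|/n$.
\end{proof}

\begin{theorem}\label{baart}
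For the operator \eqref{baartop} and box functions on $n$ equal cells, every $\xh\in L_2(0,\pi)$ satisfies
\[
\|\xh-x_n^\delta\|\le C\Bigl(\|(I-P_n)\xh\|+\frac{\delta}{\sigma_n}\Bigr),
\]
with $C$ independent of $n$, $\xh$, and $\delta$. For $\delta=0$, the bound also holds for the Galerkin solution with $n$ box functions on $J$ as test functions.
\end{theorem}

\begin{proof}
It suffices to consider real functions. As in Section \ref{s5}, $A\X_n$ is a Chebyshev space. So the least-squares residual for exact data has $n$ distinct zeros. The Galerkin residual has a zero in the interior of each test cell; applied to zero data, this also shows that the Galerkin matrix is nonsingular. In both cases we apply Proposition \ref{colloc} to $x=\xh-P_n\xh$, with $u$ the discrete solution minus $P_n\xh$. This proves the bound for $\delta=0$, since the finitely many $n<n_0$ only affect the constant.

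It remains to show that $\|A_n^\dagger\|\le C/\sigma_n$. The kernel $\int_0^\pi e^{(s+s')\cos t}g(t)^2dt$ of $AA^*$ is continuous, symmetric, and strictly totally positive. Kellogg's theorem states that the first $n$ eigenfunctions of such a kernel span a Chebyshev space; see \cite{Pi}. Given $u\in\X_n$, let $x$ be its orthogonal projection onto the span of the first $n$ right singular functions of $A$. Then $A(x-u)$ is orthogonal to this Chebyshev space and has $n$ distinct zeros. Proposition \ref{colloc} gives $\|u\|\le C\|x\|\le C\|Au\|/\sigma_n$.
\end{proof}

The factor $1/\sigma_n$ is optimal up to a constant, because $\|A_n^\dagger\|\ge1/\sigma_n$ for every trial space of dimension $n$.

Example 6.1. The adjoint of the Baart operator maps $v$ to $\int_0^{\pi/2}e^{s\cos t}v(s)\,ds$. Map $(0,\pi/2)$ affinely onto $(-1,1)$ and use $\tau=(\pi/4)\cos t$ as the data variable. We obtain the operator of Proposition \ref{sharp} with $J=[-\pi/4,\pi/4]$ and a weight proportional to $e^{2\tau}(\pi^2/16-\tau^2)^{-1/2}$. With box functions on equal cells, least squares thus converges for every solution of the Baart equation, but only for a two-dimensional space of solutions of the adjoint equation. $~~\Box$

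Example 6.2. In the deblurring equation $\int_{-1}^1e^{-(s-\tau)^2/2}f(\tau)\,d\tau=y(s)$, $s\in J$, substitute $x(t)=f(\cos t)\sin t$ and multiply by $e^{s^2/2}$. The operator takes the form \eqref{baartop} with $g(t)=e^{-(\cos t)^2/2}$. Box functions for $f$ diverge by Theorem \ref{rigid}, apart from its exceptions. Box functions for $x$ always converge for exact data, in a norm that corresponds to the weight $(1-\tau^2)^{1/2}$ for $f$. $~~\Box$

\section{Conclusion and extensions}\label{s7}
For operators with a monotone Fourier weight and quasi-uniform finite elements on a polyhedron, least-squares discretization converges for all solutions exactly when the weight satisfies a doubling condition. For Gaussian and exponential kernels with box functions on equal cells, it diverges outside a space of dimension two. The Baart equation escapes because its kernel contains the substitution that turns a uniform mesh into a Chebyshev mesh.

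Three limitations remain. Theorem \ref{rigid} compares consecutive values of $n$ and asserts growth along a subsequence. It does not hold in this form for nested meshes, where every function in one of the trial spaces is eventually reproduced. Convergence for the exceptional solutions has been proved only in the setting of Proposition \ref{sharp}. Finally, for weights such as $e^{-\sqrt\xi}$ or $e^{-\xi}$, Theorem \ref{global} shows that some solutions diverge, but we have not determined which ones.

\end{document}
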